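\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the Worst-Case Overhead of Short Linear Codes in Routing-Solvable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Rai showed that a network with an $(mk,mn)$ fractional linear solution may have no $(wk,wn)$ linear solution for any $w<m$. We ask how many more than $wn$ symbols the edges may then have to carry, assuming that the $(mk,mn)$ solution is a routing solution. Let $wn<j\le mn$. We prove that the least depth of such a multiple-unicast network with no $(wk,j-1)$ linear solution over any finite field is $\exp\big(mn\,D(\frac{j}{mn}\|\frac wm)\big)$, up to a factor polynomial in $mkn$. Here $D$ is the binary relative entropy. For networks with at most $E$ edges, where $E$ exceeds a fixed polynomial in $mkn$, we determine the worst-case overhead up to a constant factor. In particular, a multiple-unicast network can have a fractional routing solution of rate one, although every linear code that delivers one symbol per session needs $\Omega(\log E/\log\log E)$ symbols on some edge.
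\end{abstract}

\section{Introduction}
Network coding \cite{ahlswede} lets the nodes of a network combine the symbols that they receive. In a multicast network this can raise the throughput. It also removes the need to split messages, since scalar linear codes over a large field achieve the capacity \cite{li}. In other networks, splitting can be unavoidable.

An $(r,l)$ fractional code has messages of $r$ symbols and places $l$ symbols on each edge. For all $k,n$ and $m\ge2$, Das and Rai \cite{dasrai} gave a network with an $(mk,mn)$ linear solution and no $(wk,wn)$ linear solution for $w<m$. Their achievability argument uses only routing. Their converse relies on cuts being exactly full, so it does not say how far $l$ must exceed $wn$ before a $(wk,l)$ linear solution appears. We call this excess the \emph{overhead}.

In this paper we determine how large the overhead can be in a network with an $(mk,mn)$ routing solution. Such a solution can be shortened by keeping a random set of $wk$ symbols of each message. We construct multiple-unicast networks in which no linear code over any field does substantially better.

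To describe the result, consider multiple-unicast networks of depth at most $H$, and let $\ln H/\ln(mkn)\to\infty$. Put $V=nw(m-w)/m$. The worst-case overhead is
\[
(1+o(1))\sqrt{2V\ln H}
\]
if $\ln H=o(V)$, and it is
\[
(1+o(1))\frac{\ln H}{\ln\big((\ln H)/(wn)\big)}
\]
if $wn=o(\ln H)$ and $\ln H=O(mn)$. At sufficiently large depth it equals $(m-w)n$, so that shortening the messages saves nothing. As a function of the number of edges, we obtain the overhead within a constant factor for arbitrary demands, once that number exceeds a fixed polynomial in $mkn$.

The main step is a family of networks in which every $(r,l)$ linear solution can be replaced by an $(r,l)$ routing solution. This holds for all $r$ and $l$, however much spare capacity the edges have.

\subsection{Related Work}
The M-network \cite{medard} has a $(2,2)$ routing solution, but no vector linear solution of odd dimension \cite{dfz}. Networks whose vector linear solutions exist exactly in the dimensions divisible by $m$ appear in \cite{das} and \cite{connelly}. The closest earlier work is the fractional version \cite{dasrai}, whose networks have a number of terminals exponential in $m$. In our terms, these results give an overhead of at least one symbol. Rasala Lehman and Lehman \cite{lehman} found a similar periodicity for non-linear codes. They also showed that a slight increase in the edge capacities greatly reduces the alphabet size needed in their example.

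Unbounded gaps between scalar and vector codes are known in index coding \cite{bkl}. There the long codes exploit side information by coding, so they are not routing solutions. The reduction of general networks to multiple-unicast networks \cite{dz} also introduces coding.

For routing alone, our question is the integrality gap of congestion minimization. Randomized rounding bounds the gap by $O(\log E/\log\log E)$ in a network with $E$ edges \cite{rt}. The local lemma replaces $E$ by the path length \cite{srinivasan}. Our upper bounds are direct applications of these two methods. The order $\log E/\log\log E$ is known to be tight for routing in directed graphs \cite{lrs,cgkt}. A lower bound for routing does not by itself constrain codes, and the lower bound for linear codes is our contribution.

The construction borrows two ideas. Convexly placed direction vectors are a standard way to make paths unique in layered graphs; see \cite{hesse} and the labelling scheme in \cite{cgkt}. We need the stronger property that a path which changes routes once is also unique. Splitting the cliques of a structured graph independently at random is familiar from Ramsey theory, for example \cite{mv}.

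\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes the model and the notation. Section~\ref{sec:results} describes the network and states the lower bound (Theorem~\ref{thm:lower}). It then proves the upper bound (Theorem~\ref{thm:upper}) and combines the two into the main result (Theorem~\ref{thm:main}). Theorem~\ref{thm:lower} is proved in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} discusses the limits of the results.

\section{Preliminaries}\label{sec:prelim}
A network is a finite directed acyclic graph. Its sources have no incoming edges, and each generates one message. Its terminals have no outgoing edges, and each demands some of the messages. The \emph{depth} is the largest number of edges on a directed path. In a \emph{multiple-unicast} network the sources and terminals are matched in pairs, called sessions, and each terminal demands only the message of its own source.

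In an $(r,l)$ linear code over $\mathbb F_q$, the messages are arbitrary vectors in $\mathbb F_q^r$ and each edge carries a vector in $\mathbb F_q^l$. An edge leaving a source carries an $l\times r$ matrix times the message. Any other edge carries a sum of $l\times l$ matrices times the vectors entering its tail. A terminal forms its outputs in the same way, with $r\times l$ matrices. The code is a \emph{solution} if every terminal always outputs the messages it demands.

Let $P$ be a path from a source to a terminal in a multiple-unicast network. Its \emph{gain} $G(P)\in\mathbb F_q^{r\times r}$ is the product of the matrices along $P$, including those of the source and the terminal. Expanding the output of a terminal $t$, as in \cite{km}, shows that a solution satisfies
\begin{equation}\label{eq:gain}
\sum_{P:\,s\to t}G(P)=
\begin{cases}
\mathrm{Id}_r&\text{if $(s,t)$ is a session,}\\
0&\text{otherwise}
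\end{cases}
\end{equation}
for every source $s$.

In an $(r,l)$ \emph{routing solution}, each edge carries at most $l$ message symbols, all available at its tail, and every terminal receives the symbols it demands. This is a linear solution over every field. We write $\ell(\mathcal N,r)$ for the least $l$ such that $\mathcal N$ has an $(r,l)$ linear solution over some finite field.

Throughout, $k,n\ge1$ and $1\le w<m$ are integers, and
\begin{gather*}
a=mk,\qquad b=mn,\qquad V=nw(m-w)/m,\\
R=80\,m^{12}k^4n^8 .
\end{gather*}
The overhead of $\mathcal N$ at $w$ is $\ell(\mathcal N,wk)-wn$. For real $x\in[wn,b]$, let
\[
I_w(x)=x\ln\frac{x}{wn}+(b-x)\ln\frac{b-x}{b-wn},
\]
with $0\ln0=0$. Thus $I_w(x)=b\,D(\frac xb\|\frac wm)$. We have $I_w(wn)=I_w'(wn)=0$ and $I_w''(x)=b/(x(b-x))$, so $I_w$ is convex and strictly increasing. For $\gamma\ge0$, define
\[
\Lambda_w(\gamma)=\max\{j\in\mathbb Z:\ wn\le j\le b,\ I_w(j)\le\gamma\}.
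\]

\begin{lemma}\label{lem:lambda}
We have $\Lambda_w(2)\ge wn+1$, and $\Lambda_w(\gamma)=mn$ for $\gamma\ge mn\ln(m/w)$. Along any sequence of parameters with $\gamma\to\infty$:
\begin{itemize}
\item[(a)] if $\gamma=o(V)$, then $\Lambda_w(\gamma)-wn\sim\sqrt{2V\gamma}$;
\item[(b)] if $wn=o(\gamma)$ and $\gamma=O(mn)$, then $\Lambda_w(\gamma)-wn\sim\gamma/\ln(\gamma/(wn))$.
\end{itemize}
\end{lemma}
\begin{proof}
The inequality $\ln u\le u-1$ gives $I_w(wn+1)\le1/V\le2$. Also $I_w(b)=b\ln(m/w)$. This proves the first sentence.

Note that $V\le\min\{wn,b-wn\}$ and $I_w''(wn)=1/V$. Hence $I_w(wn+\delta)\sim\delta^2/(2V)$ for $0<\delta=o(V)$. For any fixed $c>0$ we may take $\delta=c\sqrt{2V\gamma}$ in (a). Then $\delta\to\infty$ and $I_w(wn+\delta)\sim c^2\gamma$, which proves (a).

The second term of $I_w(x)$ lies between $-x$ and $0$. In (b), take $x=c\gamma/\ln(\gamma/(wn))$. Then $x/(wn)\to\infty$, $x=o(b)$ and $I_w(x)\sim c\gamma$, which proves (b).
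\end{proof}

\section{Overhead of Fractional Linear Solutions}\label{sec:results}
We first describe a network $\mathcal N_\gamma$ for given $k,n,m$ and $\gamma\ge0$. It does not depend on $w$. Set
\[
T=2ab^2,\qquad L=\lceil2T^4\exp(\gamma)\rceil,\qquad M=3L^2T,
\]
so that $R=5T^4$. The elements of $[T]=\{1,\ldots,T\}$ are called \emph{types}. Divide them into $T/a$ \emph{classes} of size $a$. The elements of $\mathbb Z_M^5$ are called \emph{positions}. For a type $\tau$ and $1\le i\le L$, define the integer vectors
\[
d_i(\tau)=(\tau,\tau^2,\tau^3,\tau^4,i\tau),\qquad
D_i(\tau)=\sum_{h=1}^i d_h(\tau).
\]

\emph{Sessions.} For each class $C$ and position $p$, there is a session with source $s_{C,p}$ and terminal $t_{C,p}$.

\emph{Shared edges.} A \emph{site} is a pair $(i,g)$, where $i\in[L]$ is its layer and $g$ is its position. At each site, choose a partition of $[T]$ into blocks of size $b$. For each block, create one edge with two new end nodes. These are the \emph{shared edges}.

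\emph{Routes.} For each type $\tau$ and position $p$, there is a \emph{route} $(\tau,p)$ from $s_{C,p}$ to $t_{C,p}$, where $C$ is the class of $\tau$. In layer $i$ it uses the shared edge at the site $(i,p+D_i(\tau))$ whose block contains $\tau$. We join its source, its $L$ shared edges and its terminal, in this order, by $L+1$ new edges. These are called \emph{links} of type $\tau$.

There are no other edges. Every site is visited by exactly one route of each type. So every shared edge lies on $b$ routes, every link lies on one route, and every session has $a$ routes. The partitions at the sites are still to be chosen.

\begin{lemma}\label{lem:size}
For every choice of the partitions, $\mathcal N_\gamma$ is a multiple-unicast network with an $(mk,mn)$ routing solution. It has depth at most $R\exp(\gamma)$ and at most $(R\exp(\gamma))^{13}$ edges.
\end{lemma}
\begin{proof}
Sending one symbol along each route gives an $(a,b)$ routing solution. The depth is
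\[
H_0=2L+1\le4T^4\exp(\gamma)+3\le R\exp(\gamma).
\]
Every edge lies on one of the $TM^5$ routes. So there are at most $H_0TM^5=H_0\cdot243L^{10}\cdot T^6$ edges. Finally, $243L^{10}\le H_0^{10}$ and $T^6\le H_0^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every choice of the partitions, every finite field and all $r,l\ge1$, the network $\mathcal N_\gamma$ has an $(r,l)$ linear solution if and only if it has an $(r,l)$ routing solution. The partitions can be chosen so that
\[
\ell(\mathcal N_\gamma,wk)\ge\Lambda_w(\gamma)\quad\text{for all }1\le w<m.
\]
\end{theorem}
The proof is given in Section~\ref{sec:proof}. Taking $\gamma=2$ and $\gamma=mn\ln m$, and using Lemmas~\ref{lem:lambda} and~\ref{lem:size}, gives two strengthenings of the main theorem of \cite{dasrai}.

\begin{corollary}
For all $k,n\ge1$ and $m\ge2$, there are two multiple-unicast networks with $(mk,mn)$ routing solutions such that, over every finite field:
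\begin{itemize}
\item[(a)] the first has $(mkn)^{O(1)}$ edges and no $(wk,wn)$ linear solution with $w<m$;
\item[(b)] the second has $k^{O(1)}m^{O(mn)}$ edges and no $(k,mn-1)$ linear solution.
\end{itemize}
\end{corollary}

The next theorem limits how far Theorem~\ref{thm:lower} can be improved. It follows the rounding methods of \cite{rt,srinivasan}.

\begin{theorem}\label{thm:upper}
Let $\mathcal N$ have an $(mk,mn)$ routing solution.
\begin{itemize}
\item[(a)] If $\mathcal N$ has at most $E$ edges, then it has a $(wk,\Lambda_w(\ln E))$ routing solution.
\item[(b)] If $\mathcal N$ is a multiple-unicast network of depth at most $H$, then it has a $(wk,\Lambda_w(\ln(3abH)))$ routing solution.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\theta=w/m$. Independently at each source, keep a uniformly random set of $wk$ of the $a$ symbols, and delete the other symbols from all edges. Any given $u$ symbols are all kept with probability at most $\theta^u$. Let $Z_e$ count the symbols left on an edge $e$. Expanding over subsets of the at most $b$ symbols originally on $e$ gives
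\[
\mathbb E(1+y)^{Z_e}\le(1+\theta y)^b\qquad(y\ge0).
\]
By Markov's inequality, for $wn<j\le b$,
\begin{equation}\label{eq:chernoff}
\Pr[Z_e\ge j]\le\exp(-I_w(j)).
\end{equation}
Here we take $1+y=j(1-\theta)/((b-j)\theta)$ if $j<b$, and let $y\to\infty$ if $j=b$.

Let $l$ be the length asserted in (a) or (b). If $l=b$, any choice of symbols works. Otherwise apply \eqref{eq:chernoff} with $j=l+1$.

In (a), each event $Z_e>l$ has probability less than $1/E$. So some outcome avoids all of them.

In (b), first prune the given solution so that each symbol uses a single path. The event $Z_e>l$ has probability less than $1/(3abH)$. It is determined by the choices at no more than $b$ sources, each of which uses at most $aH$ edges. It is therefore mutually independent of all but at most $abH-1$ of the other events. The local lemma \cite[Ch.~5]{as} states that events of probability at most $p$, each mutually independent of all but at most $d$ others, can be avoided simultaneously if $p(d+1)\le\exp(-1)$. This condition holds here.
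\end{proof}

Let $\ell_w^*(H)$ be the maximum of $\ell(\mathcal N,wk)$ over all multiple-unicast networks of depth at most $H$ that have an $(mk,mn)$ routing solution. Our main result is the following.

\begin{theorem}\label{thm:main}
For $H\ge R$,
\[
\Lambda_w\big(\ln(H/R)\big)\le\ell_w^*(H)\le\Lambda_w\big(\ln(3m^2knH)\big).
\]
One network satisfies the lower bound for all $w<m$ at once. For an integer $j$ with $wn<j\le mn$, the least depth of a multiple-unicast network with an $(mk,mn)$ routing solution and no $(wk,j-1)$ linear solution over any finite field lies between
\[
\frac{\exp(I_w(j))}{3m^2kn}\quad\text{and}\quad R\exp(I_w(j)).
\]
\end{theorem}
\begin{proof}
The lower bound on $\ell_w^*(H)$ is Theorem~\ref{thm:lower} and Lemma~\ref{lem:size} with $\gamma=\ln(H/R)$. The upper bound is Theorem~\ref{thm:upper}(b).

For the last statement, $\gamma=I_w(j)$ gives a network of the required kind and depth. Conversely, suppose that the depth $H$ satisfies $3abH<\exp(I_w(j))$. Then $\Lambda_w(\ln(3abH))\le j-1$, and Theorem~\ref{thm:upper}(b) gives a $(wk,j-1)$ solution.
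\end{proof}

Both arguments of $\Lambda_w$ in Theorem~\ref{thm:main} equal $\ln H+O(\ln(mkn))$. Lemma~\ref{lem:lambda} therefore gives the leading constants.

\begin{corollary}
Suppose that $\ln H/\ln(mkn)\to\infty$. If $\ln H=o(V)$, then
\[
\ell_w^*(H)-wn\sim\sqrt{2V\ln H}.
\]
If $wn=o(\ln H)$ and $\ln H=O(mn)$, then
\[
\ell_w^*(H)-wn\sim\frac{\ln H}{\ln\big((\ln H)/(wn)\big)}.
\]
\end{corollary}

\begin{corollary}\label{cor:edges}
Let $E\ge R^{26}$ and $\delta=\Lambda_w(\ln E)-wn$. Among networks with arbitrary demands, at most $E$ edges and an $(mk,mn)$ routing solution, the largest overhead at $w$ lies between $\delta/52$ and $\delta$. One multiple-unicast network satisfies the lower bound for all $w<m$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(a). For the lower bound take $\gamma=(\ln E)/26$. Then $\exp(\gamma)\ge R$, so $\gamma\ge2$ and $\mathcal N_\gamma$ has at most $E$ edges. Convexity gives $I_w(wn+\delta/26)\le\gamma$. Together with Lemma~\ref{lem:lambda}, this yields
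\[
\Lambda_w(\gamma)-wn\ge\max\{1,\lfloor\delta/26\rfloor\}\ge\delta/52.
\]
Now apply Theorem~\ref{thm:lower}.
\end{proof}

For example, take $k=n=w=1$ and $m=\lceil\ln E\rceil$, with $E$ large. Corollary~\ref{cor:edges} and Lemma~\ref{lem:lambda}(b) give a multiple-unicast network with at most $E$ edges and a routing solution of rate one, in which every $(1,l)$ linear solution has $l=\Omega(\log E/\log\log E)$. Thus linear coding does not reduce the order of the worst-case integrality gap of directed congestion minimization.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}
Claims~\ref{cl:paths} and~\ref{cl:rank} hold for every choice of the partitions, and they reduce linear coding to routing. Claims~\ref{cl:tail} and~\ref{cl:choice} then find partitions for which routing needs many symbols per edge.

\begin{claim}\label{cl:paths}
The network $\mathcal N_\gamma$ has the following properties.
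\begin{itemize}
\item[(i)] The only paths from the source of a session to its terminal are its $a$ routes.
\item[(ii)] Let distinct routes $P$ and $Q$ use the same shared edge $e$. Then they belong to different sessions. The only path from the source of $P$ to the terminal of $Q$ follows $P$ up to $e$ and $Q$ after $e$.
\end{itemize}
\end{claim}
\begin{proof}
A path from $s_{C,p}$ to $t_{C',p'}$ has $L+1$ links. Write their types as $\tau_1,\ldots,\tau_L,\rho$. The links leaving any node have distinct types, so the source and this sequence determine the path.

Regard $s_{C,p}$ as having position $p$. A link of type $\tau$ that enters layer $h$ changes the position by $d_h(\tau)$. The last link of the path belongs to the route $(\rho,p')$. Computing the position in layer $L$ in two ways gives
\begin{equation}\label{eq:position}
p+\sum_{h=1}^Ld_h(\tau_h)\equiv p'+D_L(\rho)\pmod M.
\end{equation}
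We will compare sums of at most $2L$ vectors $d_h(\cdot)$. Since $L\ge T^4$, every coordinate of such a sum lies in $[0,2L^2T]$, and $2L^2T<M$. Two such sums that are congruent modulo $M$ are therefore equal.

(i) Here $p=p'$, so $\sum_hd_h(\tau_h)=D_L(\rho)$. The first two coordinates give $\sum_h(\tau_h-\rho)^2=0$. Hence the path is the route $(\rho,p)$.

(ii) Let $P=(\sigma,p)$ and $Q=(\tau,p')$, and let $e$ lie in layer $i$. Then
\[
p+D_i(\sigma)\equiv p'+D_i(\tau)\pmod M.
\]
As $P\ne Q$, we have $\sigma\ne\tau$. The first coordinate of $p'-p$ is $i(\sigma-\tau)$, which is nonzero modulo $M$. So $p\ne p'$ and the sessions are different.

For a path from the source of $P$ to the terminal of $Q$, \eqref{eq:position} becomes the integer equation
\begin{equation}\label{eq:moments}
\sum_{h=1}^Ld_h(\tau_h)+D_i(\tau)=D_i(\sigma)+D_L(\rho).
\end{equation}
Each side is a sum of $L+i$ vectors. The first four coordinates thus show that every real polynomial $f$ of degree at most four satisfies
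\[
\sum_{h=1}^Lf(\tau_h)+i\,f(\tau)=i\,f(\sigma)+L\,f(\rho).
\]
Take $f(z)=(z-\sigma)^2(z-\rho)^2$. The right side vanishes, and every term on the left is nonnegative. So $f(\tau)=0$, which forces $\rho=\tau$. Likewise every $\tau_h$ equals $\sigma$ or $\tau$.

Let $J=\{h:\tau_h=\sigma\}$. Equation~\eqref{eq:moments} now reads
\[
\sum_{h\in J}\big(d_h(\sigma)-d_h(\tau)\big)=\sum_{h=1}^i\big(d_h(\sigma)-d_h(\tau)\big).
\]
Its first coordinate gives $|J|=i$. Its fifth gives $\sum_{h\in J}h=1+\cdots+i$. Hence $J=\{1,\ldots,i\}$. This is the type sequence of the path that changes from $P$ to $Q$ at $e$.
\end{proof}

An \emph{$r$-assignment} gives each route $P$ a nonnegative integer $x_P$, such that the integers of each session sum to $r$. The \emph{load} of a shared edge or a site is the sum of $x_P$ over the routes through it.

\begin{claim}\label{cl:rank}
If $\mathcal N_\gamma$ has an $(r,l)$ linear solution over some finite field, then there is an $r$-assignment in which every shared edge has load at most $l$.
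\end{claim}
\begin{proof}
By \eqref{eq:gain} and Claim~\ref{cl:paths}(i), the gains of the routes of a session sum to $\mathrm{Id}_r$. Their ranks therefore sum to at least $r$. Choose an $r$-assignment with $x_P\le\rank G(P)$ for every route $P$.

Let $P_1,\ldots,P_b$ be the routes through a shared edge $e$. Split each gain at $e$, writing $G(P_u)=B_uA_u$ with $A_u\in\mathbb F_q^{l\times r}$ and $B_u\in\mathbb F_q^{r\times l}$. For $u\ne v$, the path that follows $P_u$ up to $e$ and $P_v$ afterwards has gain $B_vA_u$. By Claim~\ref{cl:paths}(ii), it is the only path between its ends, and these ends belong to different sessions. So \eqref{eq:gain} gives $B_vA_u=0$. Consequently
\[
\begin{pmatrix}B_1\\ \vdots\\ B_b\end{pmatrix}
\begin{pmatrix}A_1&\cdots&A_b\end{pmatrix}
=\mathrm{diag}\big(G(P_1),\ldots,G(P_b)\big).
\]
The left side has rank at most $l$. Hence
\[
\sum_{u=1}^bx_{P_u}\le\sum_{u=1}^b\rank G(P_u)\le l.\qedhere
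\]
\end{proof}

Given such an assignment, divide the $r$ symbols of each session among its routes, sending $x_P$ of them along $P$. Every shared edge carries at most $l$ symbols. A link carries no more than a shared edge of its route. This is an $(r,l)$ routing solution, and the first statement of Theorem~\ref{thm:lower} follows.

\begin{claim}\label{cl:tail}
Let $K=Tw/m$, and let $y_1,\ldots,y_T$ be nonnegative integers with sum at least $K$. Let $U$ be a uniformly random $b$-element subset of $[T]$, and put $y(U)=\sum_{\tau\in U}y_\tau$. For every integer $j$ with $wn\le j\le b$,
\[
\Pr[y(U)\ge j]\ge\frac{\exp(-I_w(j))}{2(b+1)T}.
\]
\end{claim}
\begin{proof}
The number $K$ is an integer smaller than $T$. By decreasing some entries, we may assume that their sum is exactly $K$. The function
\[
F(y)=\mathbb E\max\{y(U)-j+1,\,0\}
\]
is convex and is invariant under permutations of the coordinates.

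If some entry is at least $2$, then another entry is $0$. Move one unit from the former to the latter. The new vector is a convex combination of $y$ and the vector obtained by exchanging these two entries. So $F$ does not increase. Each move reduces the number of zero entries, and we eventually reach a $0/1$ vector with $K$ ones. Since also $y(U)\le T$ and $j\ge1$,
\begin{equation}\label{eq:convex}
T\Pr[y(U)\ge j]\ge F(y)\ge\Pr\big[|U\cap[K]|=j\big].
\end{equation}

Write $\theta=w/m$ and $(z)_u=z(z-1)\cdots(z-u+1)$. Both $K$ and $T-K$ are at least $T/m\ge2b^2$. Therefore
\begin{align*}
\Pr\big[|U\cap[K]|=j\big]
&=\binom bj\frac{(K)_j\,(T-K)_{b-j}}{(T)_b}\\
&\ge\Big(1-\frac1{2b}\Big)^b\binom bj\theta^j(1-\theta)^{b-j}\\
&\ge\frac12\binom bj\theta^j(1-\theta)^{b-j}.
\end{align*}
Finally, $\binom bj\theta^j(1-\theta)^{b-j}$ equals $\exp(-I_w(j))$ times the probability that a $\mathrm{Binomial}(b,j/b)$ variable equals $j$. That probability is at least $1/(b+1)$, because $j$ is a mode. Substituting in \eqref{eq:convex} proves the claim.
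\end{proof}

\begin{claim}\label{cl:choice}
The partitions can be chosen so that, for every $1\le w<m$, every $wk$-assignment has a shared edge of load at least $\Lambda_w(\gamma)$.
\end{claim}
\begin{proof}
Independently at each site, order $[T]$ uniformly at random and cut it into consecutive blocks of size $b$. The labels $(\tau,p)$ of the routes, their sessions and the sites they visit do not depend on these choices. Hence neither do the assignments or the loads of the sites.

Fix $w$ and a $wk$-assignment. There are $TM^5/a$ sessions, and each route visits one site in each layer. So the $M^5$ sites of a layer have average load $Twk/a=K$. Call a site \emph{heavy} if its load is at least $K$.

A site that is not heavy falls short of $K$ by at least one. A heavy site exceeds $K$ by at most $Ta-1$, since every $x_P\le wk<a$. If a layer has $h$ heavy sites, then
\[
M^5-h\le h(Ta-1).
\]
So there are at least $LM^5/(Ta)$ heavy sites in all.

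At a heavy site, apply Claim~\ref{cl:tail} to the first block, with $y_\tau$ the integer assigned to the visiting route of type $\tau$. The corresponding shared edge has load at least $\Lambda_w(\gamma)$ with probability at least $\exp(-\gamma)/(2(b+1)T)$. These events are independent for different sites. The probability that none occurs is at most
\[
\exp\Big(-\frac{LM^5\exp(-\gamma)}{2a(b+1)T^2}\Big)\le\exp(-2TM^5).
\]
Here we used $L\ge2T^4\exp(\gamma)$ and $2a(b+1)\le T$, which holds because $b\ge2$.

It remains to count the assignments, for all $w<m$ together. Each session receives $a$ nonnegative integers with sum at most $a$. This leaves at most $\binom{2a}{a}\le4^a$ possibilities per session, and so at most $4^{TM^5}$ assignments. Since $4^{TM^5}\exp(-2TM^5)<1$, some choice of the partitions works for all of them.
\end{proof}

Choose the partitions as in Claim~\ref{cl:choice}. By Claim~\ref{cl:rank}, every $(wk,l)$ linear solution with $1\le w<m$ has $l\ge\Lambda_w(\gamma)$, whatever the field. This proves Theorem~\ref{thm:lower}. \qed

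\section{Conclusion}\label{sec:conclusion}
For networks with an $(mk,mn)$ routing solution, the worst-case overhead of shorter linear codes is governed by the same binomial tail as randomized rounding. The depth that a multiple-unicast network needs in order to force a given overhead is determined up to a factor polynomial in $mkn$. For $E\ge R^{26}$ edges, the overhead itself is determined up to a constant factor.

The upper bounds use the routing solution, and we claim nothing about networks whose $(mk,mn)$ solutions all require coding. The lower bounds use linearity. They cannot hold for arbitrary codes over every alphabet: a symbol of $\mathbb F_{q^m}$ can be split into $m$ symbols of $\mathbb F_q$, which turns the routing solution into a $(k,n)$ solution that need not be linear over $\mathbb F_{q^m}$. We do not know whether the lower bounds extend to non-linear codes over the binary alphabet.

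\begin{thebibliography}{99}
\bibitem{ahlswede} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.
\bibitem{li} S.-Y. R. Li, R. W. Yeung, and N. Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{dasrai} N. Das and B. K. Rai, ``On achievability of an $(r,l)$ fractional linear network code,'' arXiv:1607.01736, 2016.
\bibitem{medard} M. M\'edard, M. Effros, T. Ho, and D. Karger, ``On coding for non-multicast networks,'' in \emph{Proc. 41st Allerton Conf.}, 2003.
\bibitem{dfz} R. Dougherty, C. Freiling, and K. Zeger, ``Networks, matroids, and non-Shannon information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{das} N. Das and B. K. Rai, ``On the message dimensions of vector linearly solvable networks,'' arXiv:1606.05904, 2016.
\bibitem{connelly} J. Connelly and K. Zeger, ``Linear network coding over rings, Part II: Vector codes and non-commutative alphabets,'' arXiv:1608.01737, 2016.
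\bibitem{lehman} A. Rasala Lehman and E. Lehman, ``Network coding: Does the model need tuning?'' ECCC Report TR04-034, 2004.
\bibitem{bkl} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Broadcasting with side information: Bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{dz} R. Dougherty and K. Zeger, ``Nonreversibility and equivalent constructions of multiple-unicast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{rt} P. Raghavan and C. D. Thompson, ``Randomized rounding: A technique for provably good algorithms and algorithmic proofs,'' \emph{Combinatorica}, vol.~7, 1987.
\bibitem{srinivasan} A. Srinivasan, ``An extension of the Lov\'asz local lemma, and its applications to integer programming,'' \emph{SIAM J. Comput.}, vol.~36, 2006.
\bibitem{lrs} T. Leighton, S. Rao, and A. Srinivasan, ``Multicommodity flow and circuit switching,'' in \emph{Proc. Hawaii Int. Conf. System Sciences}, 1998.
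\bibitem{cgkt} J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar, ``Hardness of routing with congestion in directed graphs,'' in \emph{Proc. ACM STOC}, 2007.
\bibitem{hesse} W. Hesse, ``Directed graphs requiring large numbers of shortcuts,'' in \emph{Proc. ACM-SIAM SODA}, 2003.
\bibitem{mv} S. Mattheus and J. Verstraete, ``The asymptotics of $r(4,t)$,'' \emph{Ann. of Math.}, vol.~199, 2024.
\bibitem{km} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, 2003.
\bibitem{as} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
\end{thebibliography}

\end{document}
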